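# Approximating Minimum k-Cut in Hypergraphs under Monotone Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum $k$-cut in hypergraphs with $n$ vertices when the cost of a set of hyperedges is a monotone norm of its indicator vector. Special cases include hedge cuts, monotone submodular costs, and the maximum of any number of weight functions. We prove the following:

- A deterministic polynomial-time algorithm achieves ratio $O(k+\log n)$ for every monotone norm given by an evaluation oracle. The rank is arbitrary, and $k$ is part of the input.
- For $2\le k\le n^{1/3}$, no deterministic polynomial-time algorithm achieves ratio $o(k+\log n)$ unless NP has quasi-polynomial-time algorithms. The main step is $\Omega(\log n)$ hardness for graphs, already for $k=2$ and the maximum of quasi-polynomially many listed weight functions.
- For the maximum of $K$ listed weight functions on a hypergraph of rank $r$, a randomized polynomial-time algorithm achieves ratio $O(r+\log K)$ for every $k$. On graphs this is $O(\log K)$, against the ratio $2K$ obtained by adding the weight functions.

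Both algorithms repeatedly merge the pair of vertices that is most expensive to separate fractionally. The first two results also hold for hedgegraphs of arbitrary span.

**Key words and phrases:** hypergraph cut, $k$-cut, monotone norm, multicriteria optimization, hardness of approximation

## 1 INTRODUCTION

This article determines, up to a constant factor, how well minimum $k$-cut can be approximated under a general monotone norm, for $k\le n^{1/3}$ and under a standard complexity assumption. The starting point is the work of Fox, Panigrahi, and Zhang [13], in which one contraction procedure handles graphs, hypergraphs, and hedgegraphs of bounded span. These models allow increasing amounts of dependence between edges. We ask what contraction can achieve when the dependence is described by any monotone norm.

### 1.1 Contractions in Graphs, Hypergraphs, and Hedgegraphs

Let $H=(V,E)$ be a hypergraph with $n$ vertices. Its ***rank*** is the largest size of a hyperedge. For $2\le k\le n$, a ***$k$-cut*** is a set of hyperedges whose deletion leaves at least $k$ components. We write $\delta(S)$ for the hyperedges that meet both $S$ and $V\setminus S$.

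For fixed $k$, random contraction finds a minimum weight $k$-cut of a graph in polynomial time [18]. Ghaffari, Karger, and Panigrahi [14] studied ***hedgegraphs***, where edges are grouped into hedges and a hedge is paid for once, however many of its edges are cut. They gave an approximation scheme for $k=2$. Chandrasekaran, Xu, and Yu [9] gave exact algorithms for fixed $k$ in hypergraphs, and in hedgegraphs whose hedges have a bounded number of components (bounded ***span***). The branching contractions of [13] made these algorithms faster.

### 1.2 Cuts under Monotone Norms

A ***monotone norm*** is a function $\|\cdot\|$ on $\mathbb R_{\ge0}^E$ that is nondecreasing, subadditive, and positively homogeneous. We allow it to vanish on nonzero vectors. The ***cost*** of $F\subseteq E$ is $\|\mathbf 1_F\|$, and OPT is the least cost of a $k$-cut. There are two main examples.

- Every monotone submodular function $g$ with $g(\emptyset)=0$ is such a cost, through its Lovász extension [21]. This includes the total weight of the hedges touched by a cut.
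- Given weight functions $w_1,\dots,w_K:E\to\mathbb Z_{\ge0}$, called ***criteria***, the cost $\max_j w_j(F)$ defines the ***min-max $k$-cut*** problem.

There are two difficulties in this generality. First, the analyses of random contraction compare the optimum with an average of vertex degrees, and a norm supplies no single weight function to average. Second, one cannot go through minimum $s$–$t$ cuts. With submodular costs, that problem has an oracle lower bound of about $\sqrt n$ on its approximation ratio, and its convex relaxation has gap $n-1$ [17].

### 1.3 Our Results

A general norm is given by an evaluation oracle. We scale it so that each $\|\mathbf 1_e\|$ is zero or lies in $[1,W]$. Polynomial time means polynomial in the size of $H$ and in $\log W$.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given a hypergraph, an integer $2\le k\le n$, and an evaluation oracle for a monotone norm, returns a $k$-cut of cost at most $15(k+\ln n)\,\mathrm{OPT}$.*

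The two parameters add, whereas repeatedly applying the case $k=2$ would give only $O(k\log n)$. Both terms are necessary. Write QP for $\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$.

**Theorem 1.2.** *There is a constant $\varepsilon_0>0$ with the following property. Let $k=k(n)$ be computable in polynomial time, with $2\le k\le n/2$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic algorithm running in time quasi-polynomial in the input size approximates min-max $k$-cut on graphs within $\varepsilon_0\log n$. The criteria in the hard instances are listed explicitly, and their number is quasi-polynomial in $n$.*

An argument of Svitkina and Fleischer [27] shows that ratio $o(k)$ needs superpolynomially many oracle calls when $k\le n^{1/3}$ (Lemma 5.6). This gives the threshold.

**Corollary 1.3.** *Let $k=k(n)$ be computable in polynomial time, with $2\le k\le n^{1/3}$, and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. For minimum $k$-cut under monotone norms, ratio $O(k+\log n)$ is achievable in deterministic polynomial time and ratio $o(k+\log n)$ is not.*

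**Listed criteria.** When the criteria are listed and the rank is small, the dependence on $k$ disappears.

**Theorem 1.4.** *There is a randomized polynomial-time algorithm that, given a hypergraph of rank $r$, a list of $K$ criteria, and any $2\le k\le n$, returns with high probability an $O(r+\log K)$-approximate min-max $k$-cut.*

For example, take one criterion for each vertex of a graph. The theorem gives an $O(\log n)$-approximation for partitioning into $k$ parts so as to minimize the largest weight of cut edges at a vertex.

Two gaps remain. For submodular costs, Theorem 1.1 is tight when $\log n\le k\le n^{1/3}$, but we do not determine the best ratio for smaller $k$. In terms of $K$, our reduction rules out only ratio $(\log K)^{1/3}$, under the same assumption.

### 1.4 Extension to Hedgegraphs

A monotone norm on hedges induces one on edges. Hence Theorem 1.1 and Corollary 1.3 hold for hedge-$k$-cuts with no restriction on span.

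### 1.5 Techniques and Organization

We use the convex relaxation of $s$–$t$ cut, but we never round it to an $s$–$t$ cut. If its value for a pair exceeds OPT, then the pair can be merged safely. Otherwise *every* pair has a cheap fractional separator, and we combine these separators into a $k$-cut. Section 2 sets up this framework.

In Section 3, a depth-first search adds one separator for each vertex it discovers and isolates $k-1$ vertices. A potential decides which branch to explore first, and it limits the search to $O(k+\log n)$ vertices.

In Section 4, we bound all moments of the criterion values at once. This gives a vertex whose exponential price is at most the linear price of a separator. We collect $k-1$ linearly independent cuts of small total price and round a distribution over such collections.

Section 5 proves the lower bounds. A reduction to global cut must make every local cut expensive, so it needs gadgets that withstand any $c$ obstructions. A gadget built from all $c$-subsets of $L$ labels has about $L^c$ vertices, which loses a factor $\log L$ in the hardness. We construct a gadget with $2^{O(c)}$ vertices even when $L$ is superpolynomial in $c$. Section 6 treats hedgegraphs.

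### 1.6 Related Work

Min-max cut in graphs is polynomial for fixed $K$ and strongly NP-hard for unbounded $K$ [1, 2]. For hypergraphs and fixed $K$, Chandrasekaran, Chekuri, and Zhu [8] give an approximation scheme, and a quasi-polynomial exact algorithm that is close to branching contraction. For unbounded $K$, adding the criteria and applying the algorithm of Saran and Vazirani [26] gives ratio $2K$ for graph $k$-cut. Kasperski and Zieliński [19] prove $\log^{1-\varepsilon}K$ hardness for min-max $s$–$t$ cut.

With one criterion, Gupta, Harris, Lee, and Li [16] give the tight analysis of random contraction for graph $k$-cut. For unbounded rank and unbounded $k$, approximating hypergraph $k$-cut is as hard as approximating densest subgraph of a given size, up to squaring the ratio [10]. Some dependence on $r$ in Theorem 1.4 is therefore to be expected.

Chakrabarty and Swamy [7] and Chen, Li, Rabani, and Zhang [12] study optimization under *symmetric* monotone norms. We do not assume symmetry.

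Recording vertex cuts while merging well-connected pairs is the scheme of Nagamochi and Ibaraki [23]. Our Lemmas 3.3 and 4.1 play the role of Mader's theorem [22] that some pair is as well connected as the minimum degree. We also use multiplicative weights [3] and swap rounding [11].

Our gadget is a subfamily of the long code [6]. A different subfamily, built for a different purpose, is the short code [5]. Hashing and splitting into intervals are standard in constructions of universal sets [24], but we also need a connectivity property. The reduction uses curves through a low-degree extension [4] to obtain a form of Khot's smoothness condition [20].

## 2 CONTRACTIONS GUIDED BY FRACTIONAL SEPARATORS

When two vertices are merged, parallel hyperedges keep their identities. A hyperedge reduced to one vertex is dropped, and its coordinate is set to zero. Hyperedges of cost zero are deleted at the start and added to the output, which changes no cost.

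### 2.1 Fractional Separators

For lengths $x\in\mathbb R_{\ge0}^E$, let $d_x(u,v)$ be the least total length of a path of hyperedges from $u$ to $v$. It is $0$ if $u=v$ and $\infty$ if there is no path. Put $d_x(u,e)=\min_{v\in e}d_x(u,v)$. We often use the inequality $d_{x+y}\ge d_x+d_y$, which holds for both kinds of distance.

A ***separator*** for $u\ne v$ is a vector $x\ge0$ with $d_x(u,v)\ge1$. Let $\kappa(u,v)$ be the least norm of a separator.

For $\phi\in[0,1]^V$ with $\phi(u)=0$ and $\phi(v)=1$, the vector $x_\phi(e)=\max_e\phi-\min_e\phi$ is a separator. Every separator $x$ dominates one of these, namely the one with $\phi=\min\{1,d_x(u,\cdot)\}$. Thus $\kappa(u,v)$ is the minimum of the convex function $\|x_\phi\|$ over a box.

If $u$ and $v$ are disconnected, then $x=0$ is a separator. Otherwise $1/n\le\kappa(u,v)\le|E|W$. The ellipsoid method [15] therefore finds a separator $x^{uv}$ of norm at most $1.05\,\kappa(u,v)$ in polynomial time.

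### 2.2 Algorithm Details

The procedure Isolate, given in Section 3, returns a $k$-cut of the current hypergraph. This is also a $k$-cut of the input.

> **NormContract**$(H,k)$:
>
> - While $H$ has at least $k$ vertices:
>   - Compute $x^{uv}$ for every pair of vertices.
>   - Record the $k$-cut Isolate$(H,k)$.
>   - Merge a pair $u,v$ that maximizes $\|x^{uv}\|$.
> - Return the cheapest recorded $k$-cut.

**Lemma 2.1.** *In some iteration, $\|x^{uv}\|\le1.05\,\mathrm{OPT}$ for every pair.*

*Proof.* Let $C^*$ be an optimal $k$-cut. The loop ends with $k-1$ vertices, so at some point it merges vertices from different components of $H-C^*$. At the first such merge, $\mathbf 1_{C^*}$ is a separator for the chosen pair. That pair has the largest value of $\|x^{uv}\|$. ∎

## 3 ALGORITHM FOR ARBITRARY NORMS

Throughout this section, every pair has a given separator $x^{uv}$ of norm at most $\kappa$.

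**Lemma 3.1.** *For nonempty $Z\subseteq V$, the set $E[Z]$ of hyperedges contained in $Z$ costs at most $(|Z|-1)\kappa$.*

*Proof.* The function $x\mapsto\|\,|x|\,\|$ is sublinear on $\mathbb R^E$. So there is a vector $w$ with $w(E[Z])=\|\mathbf 1_{E[Z]}\|$ and $w\cdot x\le\|x\|$ for all $x\ge0$. By monotonicity, both properties survive when $w$ is replaced by its positive part.

Fix $u\ne v$, let $x=x^{uv}$, and choose $\theta$ uniformly in $[0,1)$. The set $\{z:d_x(u,z)\le\theta\}$ separates $u$ from $v$, and it cuts $e$ with probability at most $x(e)$. Hence some cut separating $u$ from $v$ has $w$-weight at most $\kappa$.

Repeatedly take such a cut for a pair in $Z$ that is not yet separated. After at most $|Z|-1$ cuts, all pairs in $Z$ are separated. These cuts cover $E[Z]$. ∎

For lengths $\ell$, define the potential
$$\Phi_\ell(u)=\sum_{z\in V}2^{-d_\ell(u,z)}.$$
It lies in $[1,n]$ and does not increase when $\ell$ increases. We will use the following consequence of $(1-2^{-a})(1-2^{-b})\ge0$:
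$$2^{-a}+2^{-b}\le\tfrac98\qquad\text{if }a,b\ge0\text{ and }a+b\ge3.\tag{1}$$

**Lemma 3.2.** *Suppose $u\ne v$ and $d_\ell(u,v)\le1$, and let $\ell'=\ell+3x^{uv}$. Then $\Phi_{\ell'}(u)$ and $\Phi_{\ell'}(v)$ are both at most $2\Phi_\ell(u)$, and the smaller is at most $\frac34\Phi_\ell(u)$.*

*Proof.* Write $x=x^{uv}$. For every $z$,
$$d_{\ell'}(u,z)\ge d_\ell(u,z)+3d_x(u,z),\qquad d_{\ell'}(v,z)\ge d_\ell(u,z)-1+3d_x(v,z).$$
This gives the first claim. Since $d_x(u,z)+d_x(v,z)\ge1$, inequality (1) gives
$$\Phi_{\ell'}(u)+\tfrac12\Phi_{\ell'}(v)\le\tfrac98\Phi_\ell(u),$$
and the second claim follows. ∎

The search maintains a set $Z$ of discovered vertices. Each of them is either on a stack or in the set $I$ of finished vertices.

> **Isolate**$(H,k)$:
>
> - Set $\ell=0$ and $Z=I=\emptyset$, and start with an empty stack.
> - While $|I|<k-1$:
>   - If the stack is empty, push a vertex outside $Z$ and add it to $Z$.
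>   - Let $u$ be the top vertex.
>   - If some hyperedge $e\ni u$ with $\ell(e)<1$ contains a vertex $v\notin Z$, add $v$ to $Z$ and add $3x^{uv}$ to $\ell$. Replace $u$ on the stack by $u$ and $v$, with the one of smaller $\Phi_\ell$ on top.
>   - Otherwise, move $u$ from the stack to $I$.
> - Return all hyperedges that meet $I$.

**Lemma 3.3.** *Isolate returns a $k$-cut of cost at most $14(k+\ln n)\kappa$.*

*Proof.* Each iteration enlarges $Z$ or $I$, so the procedure terminates. Its output isolates $k-1$ vertices and is therefore a $k$-cut.

Every returned hyperedge has $\ell(e)\ge1$ or lies inside $Z$. We have $\|\ell\|\le3(|Z|-1)\kappa$, so by Lemma 3.1 the cost is at most $4(|Z|-1)\kappa$.

To bound $|Z|$, number the stack positions from the bottom, starting at $0$, and let $f=|I|$. We claim that the vertex $u$ in position $i$ always satisfies
$$\Phi_\ell(u)\le\begin{cases}n\,2^{f}(3/4)^i&\text{if $u$ is on top},\\ n\,2^{f+1}(3/4)^i&\text{otherwise.}\end{cases}$$
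This holds after a push onto the empty stack. Lemma 3.2 preserves it when the top vertex is replaced by two vertices. When a vertex is finished, $f$ increases by one, which gives the required bound for the new top vertex.

Since $\Phi_\ell\ge1$, the top position is at most $\log_{4/3}(n2^f)$. Just before the last vertex is finished we have $f=k-2$. Therefore
$$|Z|-1\le f+\log_{4/3}(n2^f)\le3.5\,(k+\ln n).\qquad∎$$

The slack in these constants allows potentials and norms to be compared to polynomially many bits of precision. Lemmas 2.1 and 3.3 now give our first result.

**Theorem 3.4 (Restatement of Theorem 1.1).** *Given an evaluation oracle for a monotone norm, NormContract runs in deterministic polynomial time and returns a $k$-cut of cost at most $15(k+\ln n)\,\mathrm{OPT}$.*

## 4 ALGORITHM FOR LISTED CRITERIA IN LOW-RANK HYPERGRAPHS

The cost is now $\max_jw_j(F)$, and $H$ has rank $r$. The case $\mathrm{OPT}=0$ is settled by deleting the hyperedges of cost zero. Otherwise we try all powers of two as scaling factors and return the best $k$-cut found. We may thus assume $1/2\le\mathrm{OPT}\le1$. A run with a wrong scale is abandoned if it violates a bound proved below.

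Let $\eta=1/305$. The ***price*** of $S\subseteq V$ under criterion $j$ is
$$b_j(S)=\exp\big(\eta\,w_j(\delta(S))\big)-1.$$
For a probability vector $\pi$ on the criteria, put $w_\pi=\sum_j\pi_jw_j$ and $b_\pi=\sum_j\pi_jb_j$. A separator $x$ is ***admissible*** if $w_j\cdot x\le1$ for every $j$.

### 4.1 A Vertex of Small Price

**Lemma 4.1.** *Suppose a hypergraph has at least two vertices and every pair has an admissible separator $x^{uv}$ with $w_\pi\cdot x^{uv}\le\sigma$. Then for every vertex $z$ there is a vertex $u\ne z$ with $b_\pi(\{u\})\le\sigma$.*

*Proof.* For each integer $p\ge1$, define the monotone norm
$$\|y\|_p=\Big(\sum_j\pi_j(w_j\cdot y)^p\Big)^{1/p}.$$
Admissibility gives $\|x^{uv}\|_p^p\le\sigma$.

A *state* is a pair $(\ell,u)$ with $d_\ell(u,z)\ge1$. For a state, put
$$y_p(e)=\min\{\ell(e),1\}\,2^{-d_\ell(u,e)/p},\qquad \Psi=\sum_{p\ge1}\frac{\eta^p}{p!}\|y_p\|_p^p.$$
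We move between states while keeping $\Psi\le\sigma$. Start with any $u\ne z$ and $\ell=x^{uz}$, for which $\Psi\le(\exp(\eta)-1)\sigma\le\sigma$.

Suppose some $v\ne u$ has $d_\ell(u,v)<1$. Then $v\ne z$. Write $x=x^{uv}$. Choose $u'=u$ with probability $2/3$ and $u'=v$ with probability $1/3$, and set
$$\ell'=\ell+6x+x^{u'z}.$$
Then $(\ell',u')$ is a state. Denote its vectors by $y_p'$ and its potential by $\Psi'$.

For $t\in\{u,v\}$, define
$$y_p^t(e)=\begin{cases}y_p(e)\,2^{-6d_x(t,e)/p}&\text{if }x(e)<1/2,\\0&\text{otherwise.}\end{cases}$$
Let $\bar y_p=y_p^u$ if $u'=u$, and let $\bar y_p=2^{1/p}y_p^v$ if $u'=v$. We claim that
$$y_p'\le\bar y_p+6x+x^{u'z}.\tag{2}$$
If $x(e)\ge1/2$, this holds because $y_p'(e)\le1$. Otherwise use $\min\{\ell',1\}\le\min\{\ell,1\}+6x+x^{u'z}$, together with
$$d_{\ell'}(u,e)\ge d_\ell(u,e)+6d_x(u,e),\qquad d_{\ell'}(v,e)\ge d_\ell(u,e)-1+6d_x(v,e).$$

Jensen's inequality gives
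$$(w_j\cdot y_p^t)^p\le(w_j\cdot y_p)^{p-1}\sum_{e:\,x(e)<1/2}w_j(e)\,y_p(e)\,2^{-6d_x(t,e)}.$$
When $x(e)<1/2$, we have $d_x(u,e)+d_x(v,e)\ge1/2$. So (1) yields
$$\mathbb E\|\bar y_p\|_p^p=\tfrac23\big(\|y_p^u\|_p^p+\|y_p^v\|_p^p\big)\le\tfrac34\|y_p\|_p^p.$$

Convexity, with weights $1-\frac1{8p}$ and $\frac1{8p}$, gives $(a+b)^p\le\frac87a^p+(8p)^{p-1}b^p$ for $a,b\ge0$. Applying this to (2),
$$\mathbb E\|y_p'\|_p^p\le\tfrac67\|y_p\|_p^p+\tfrac18(56p)^p\sigma.$$
Since $p^p/p!\le\exp(p)$ and $56\exp(1)\eta<1/2$, summing over $p$ gives
$$\mathbb E\Psi'\le\tfrac67\Psi+\tfrac18\sigma\le\sigma.$$
We move to an outcome with $\Psi'\le\sigma$.

Each move raises the distance of one pair from below $1$ to at least $6$, so the process stops. At that point every hyperedge $e\ni u$ has $\ell(e)\ge1$, and hence $y_p(e)=1$ for all $p$. It follows that $b_\pi(\{u\})\le\Psi\le\sigma$. ∎

### 4.2 Independent Cuts

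Fix a vertex $z_0$. A ***base*** is a collection of $k-1$ subsets of $V\setminus\{z_0\}$ with linearly independent indicator vectors. For a base $B$, write $b_j(B)=\sum_{S\in B}b_j(S)$, and define $b_\pi(B)$ in the same way.

The set $\bigcup_{S\in B}\delta(S)$ is a $k$-cut. Indeed, the indicators of the members of $B$ and of $V$ are $k$ independent vectors, and each is constant on every remaining component.

**Lemma 4.2.** *Given $\pi$, one can find a base $B$ with $b_\pi(B)\le r$ by solving polynomially many linear programs and comparing prices.*

*Proof.* Let $C^*$ be an optimal $k$-cut. Choose components $V_1,\dots,V_{k-1}$ of $H-C^*$ that avoid $z_0$, ordered so that $\sigma_i=w_\pi(\delta(V_i))$ is nondecreasing. A hyperedge meets at most $r$ components, so $\sum_i\sigma_i\le r$.

We construct sets $S_i$ and vertices $z_i\in S_i$ in order. At step $i$, start from the input hypergraph and merge $z_0,\dots,z_{i-1}$ into one vertex. Then repeat the following until one vertex remains.

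1. Record every current vertex, as a subset of $V$, except the one containing $z_0$.
2. For every pair, minimize $w_\pi\cdot x$ over admissible separators. This is a linear program. Its value is $\infty$ if it is infeasible.
3. Merge a pair of largest value.

Let $S_i$ be a recorded set of least $b_\pi$, and choose any $z_i\in S_i$.

One of $V_1,\dots,V_i$ avoids all of $z_0,\dots,z_{i-1}$; call it $V^*$. Consider the first merge of a vertex inside $V^*$ with a vertex outside. For that pair, $\mathbf 1_{\delta(V^*)}$ is an admissible separator of value at most $\sigma_i$. All pairs then have value at most $\sigma_i$, and Lemma 4.1 gives $b_\pi(S_i)\le\sigma_i$.

Finally, $S_i$ contains $z_i$ and avoids $z_0,\dots,z_{i-1}$. The indicator vectors are therefore independent. ∎

We use this lemma only with $\pi_j\ge1/(2K)$ for all $j$. Recorded sets with some $b_j(S)>2rK$ can then be discarded. The remaining prices can be evaluated to polynomially many bits, which affects only the constants below.

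### 4.3 Rounding

**Lemma 4.3.** *One can find $K^2$ bases in polynomial time such that, for every $j$, the average of $b_j$ over these bases is at most $6r$.*

*Proof.* Start with $\Lambda_j=0$ for all $j$. In each of $K^2$ rounds, apply Lemma 4.2 with
$$\pi_j=\frac1{2K}+\frac{\exp(\Lambda_j)}{2\sum_i\exp(\Lambda_i)}.$$
For the resulting base $B$, add $b_j(B)/(2rK)$ to each $\Lambda_j$.

Each increment lies in $[0,1]$. Their average under weights proportional to $\exp(\Lambda_j)$ is at most $1/K$. Thus $\sum_j\exp(\Lambda_j)$ grows by a factor of at most $1+2/K$ per round. At the end $\Lambda_j\le\ln K+2K\le3K$, so the average of $b_j$ is at most $2rK\cdot3K/K^2=6r$. ∎

We use the swap rounding theorem of Chekuri, Vondrák, and Zenklusen [11]. Given a convex combination of bases of a matroid, with marginals $\xi_S$, it samples in polynomial time a base $B$ such that $\Pr[A\subseteq B]\le\prod_{S\in A}\xi_S$ for every set $A$ of elements.

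Apply it to the average of the bases from Lemma 4.3. The matroid is linear independence on the sets found, truncated to rank $k-1$. Expanding the product below gives
$$\mathbb E\exp\Big(\eta\sum_{S\in B}w_j(\delta(S))\Big)=\mathbb E\prod_{S\in B}\big(1+b_j(S)\big)\le\prod_S\big(1+\xi_Sb_j(S)\big)\le\exp(6r).$$
By Markov's inequality and a union bound, with probability at least $1/2$ the $k$-cut $\bigcup_{S\in B}\delta(S)$ has weight at most $305(6r+\ln2K)$ under every criterion. Independent repetitions amplify this probability.

**Theorem 4.4 (Restatement of Theorem 1.4).** *For every $k$, min-max $k$-cut with $K$ listed criteria in hypergraphs of rank $r$ has a randomized polynomial-time $O(r+\log K)$-approximation.*

## 5 LOWER BOUNDS

In this section, a *space* is a finite vector space over $\mathbb F_2$. Let $\mu$ assign nonnegative masses to the points of a space $U$. Two sets $f,f'\subseteq U$ are ***$\mu$-adjacent*** if $\mu(f\triangle f')<1$. They are ***$\mu$-connected*** in a family if a sequence of $\mu$-adjacent members of the family joins them. The ***trace*** of $f$ on $M$ is $f\cap M$, and a family ***shatters*** $M$ if it realizes every trace on $M$.

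**Lemma 5.1.** *For every integer $c\ge0$ and space $U$, there is a family $\mathcal V_c(U)$ of subsets of $U$ with the following properties.*

*(a) It contains $\emptyset$. If $A:U'\to U$ is linear and $f\in\mathcal V_c(U)$, then $A^{-1}(f)\in\mathcal V_c(U')$.*

*(b) It shatters every set of at most $2c$ points.*

*(c) If $\mu(U)\le c$, then any two members that agree on all points of mass at least $1/2$ are $\mu$-connected in $\mathcal V_c(U)$.*

*(d) Its size, and the time needed to list it, are $2^{O(c+(1+\dim U)\log(c+2))}$.*

The difficulty is that (c) concerns *every* member, including those needed only as intermediate steps for some other $\mu$. A member has a description of only $O(c)$ bits beyond a hash function, and this description must be rewritten in place.

### 5.1 Construction of the Gadget

Let $c_0$ be a sufficiently large constant. Put $\bar c=\max\{c,c_0\}$ and $j(c)=\lceil\log_2(4\bar c^4)\rceil$.

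**Observation 1.** *Any set of at most $2\bar c$ points of $U$ is mapped injectively by some linear map to $\mathbb F_2^{j(c)}$. If $\mu(U)\le c$, there is also a linear map to $\mathbb F_2^{j(c)}$ in which every fiber has mass at most $1/\bar c$ outside its heaviest point.*

*Proof.* Two distinct points collide under a random linear map with probability $2^{-j(c)}$. A union bound gives the first claim.

For the second, choose a map for which $\sum\mu(u)\mu(u')$, taken over ordered pairs of distinct colliding points, is at most $\bar c^{\,2}2^{-j(c)}\le\bar c^{\,-2}$. A fiber of mass $s$ whose heaviest point has mass $t$ contributes at least $s(s-t)\ge(s-t)^2$ to this sum. ∎

We define $\mathcal V_c$ together with an auxiliary family $\mathcal W_c$. For every $c$, let
$$\mathcal V_c(U)=\big\{A^{-1}(w):\ A:U\to\mathbb F_2^{2j(c)}\text{ linear},\ w\in\mathcal W_c(\mathbb F_2^{2j(c)})\big\}.$$
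For $c\le c_0$, let $\mathcal W_c(U)$ contain all subsets of $U$. Thus $\mathcal V_0=\dots=\mathcal V_{c_0}$, and these families contain $\emptyset$ and $U$.

For $c>c_0$, put $m=\lceil\sqrt c\,\rceil$. An *order* on $U$ means the lexicographic order in some basis. Intervals may be empty. A ***layout*** consists of:

- an *old* order, and a partition of $U$ into at most $2m$ intervals of that order;
- a *new* order, a prefix $Q$ of it, and a partition of $Q$ into at most $2m$ intervals of that order;
- for each *piece* $P$, a *capacity* $a_P\in\{0,\dots,m\}$ and a *pattern* $g_P\in\mathcal V_{a_P}(U)$, subject to $\sum_Pa_P\le c+6m$.

Here the pieces are the new intervals and the sets $J\setminus Q$ for old intervals $J$. They partition $U$. The layout represents the set $\bigcup_P(g_P\cap P)$, and $\mathcal W_c(U)$ is the family of represented sets.

**Lemma 5.2.** *Both $\mathcal V_c$ and $\mathcal W_c$ satisfy (a) and (b). Moreover, $\mathcal V_c(U)\subseteq\mathcal V_{c+1}(U)$, and $\mathcal V_c$ satisfies (d).*

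*Proof.* All the families contain $\emptyset$ by induction. Closure under preimages is immediate for $\mathcal V_c$, and for $\mathcal W_c$ when $c\le c_0$.

To pull a layout back along $A:U'\to U$, order $U'$ first by the coordinates of $A(u)$ and then by any coordinates of $u$. Deleting each coordinate that is a linear combination of earlier ones shows that this is a lexicographic order in a basis. Preimages of intervals and prefixes are intervals and prefixes, and patterns pull back to patterns. This proves (a).

For (b) with $c>c_0$, take $Q=\emptyset$. Use $\lceil c/m\rceil\le m$ old intervals, each containing at most $2m$ of the given points and having capacity $m$. The total capacity is at most $c+m$, and induction supplies the patterns. Observation 1 transfers (b) from $\mathcal W_c$ to $\mathcal V_c$.

For the inclusion, we may assume $c\ge c_0$. Pad $A$ with zero coordinates, and pull $w$ back along the projection $\mathbb F_2^{2j(c+1)}\to\mathbb F_2^{2j(c)}$. If $c>c_0$, the result belongs to $\mathcal W_c\subseteq\mathcal W_{c+1}$. If $c=c_0$, it belongs to $\mathcal V_0$ and so has a layout with one piece.

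For (d), let $F(c)=\log_2|\mathcal W_c(\mathbb F_2^{2j(c)})|$. Then
$$\log_2|\mathcal V_c(U)|\le F(c)+2j(c)\dim U,$$
so it suffices to prove $F(c)=O(c+1)$. For $c>c_0$, counting layouts gives
$$F(c)\le\max\sum_PF(a_P)+O(\sqrt c\log^2c),$$
where the maximum is over the allowed capacities. The error term covers the orders, endpoints, capacities, and the linear maps inside the patterns. Its constant does not depend on $c_0$.

Choose $C\ge1$ so that
$$F(a)\le C(a+1)\big(1-(a+2)^{-1/4}\big)\tag{3}$$
for $a\le c_0$. There are at most $4m$ pieces, each of capacity at most $m$. By induction,
$$F(c)\le C(c+10m)\big(1-(m+2)^{-1/4}\big)+O(\sqrt c\log^2c)\le C\big(c-\tfrac14c^{7/8}\big)$$
when $c_0$ is large. This implies (3) for $a=c$. The same count bounds the number of layouts, so the families can be listed bottom-up in the stated time. ∎

### 5.2 Connectivity of the Gadget

Let $\theta_c=\frac12+\frac1{c+4}$. We prove two statements by induction on $c$, for all spaces $U$ and all $\mu$ with $\mu(U)\le c$.

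- $\mathrm V(c)$: members of $\mathcal V_c(U)$ that agree on all points of mass at least $\theta_c$ are $\mu$-connected in $\mathcal V_c(U)$.
- $\mathrm W(c)$: members of $\mathcal W_c(U)$ that agree on all points of mass at least $\theta_c+1/\bar c$ are $\mu$-connected in $\mathcal W_c(U)$.

Statement $\mathrm V(c)$ implies Lemma 5.1(c).

**Lemma 5.3.** *If $\mathrm V(a)$ holds for all $a<c$, then $\mathrm W(c)$ holds.*

*Proof.* If $c\le c_0$, the threshold is at most $1$, and we change one point at a time.

Let $c>c_0$. Capping every mass at $1$ changes neither adjacency nor the hypothesis, so assume $\mu\le1$. Call a point *heavy* if its mass is at least $\theta_m$. For large $c_0$ we have $\theta_m\ge\theta_c+1/c$. It is therefore enough to connect every layout to a set that depends only on $\mu$ and on the trace on the heavy points.

*Rewriting a piece.* Suppose a piece $P$ has capacity $a$ and pattern $g$, and let $a'$ be an integer with $\mu(P)\le a'\le m$. Then $P$ has at most $2a'$ heavy points, so some $g'\in\mathcal V_{a'}(U)$ agrees with $g$ on them.

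For any such $g'$, apply $\mathrm V(\max\{a,a'\})$ to the mass function equal to $\mu$ on $P$ and zero elsewhere. The threshold in that statement is at least $\theta_m$, so it gives a path from $g$ to $g'$. Substituting this path into the layout gives $\mu$-adjacent represented sets. We can thus replace $(a,g)$ by $(a',g')$, provided that the capacity bound allows $P$ to have capacity $\max\{a,a'\}$ in the meantime.

*Tightening.* Rewrite each piece with $a_P>\lceil\mu(P)\rceil$ so that it has capacity $\lceil\mu(P)\rceil$. No capacity increases. Afterwards the total capacity is at most $c+4m$, so any two pieces can be raised to capacity $m$.

*Sweeping.* While $Q\ne U$, do the following.

1. Tighten the layout.
2. If there are $2m$ new intervals, group them into $m$ consecutive pairs. Since $c\le m^2$, some pair has mass at most $m$; take the first. Choose one pattern in $\mathcal V_m(U)$ that matches the represented set on the heavy points of both intervals. Rewrite both intervals to this pattern, and join them.
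3. Add the next point of the new order to $Q$ as a singleton interval of capacity $0$. Give it pattern $\emptyset$ or $U$ so that the represented set is unchanged.

Each step respects the definition of a layout and ends with the same trace on the heavy points.

First complete the sweep of the given layout. Its old pieces are then empty. Discard them, regard the new intervals as old, and reset $Q=\emptyset$ with a fixed order as the new order. Now sweep again.

The intervals produced by the second sweep depend only on $\mu$, and each has mass at most $m$. Tighten once more. Finally, rewrite each new interval $P$ to capacity $\lceil\mu(P)\rceil$, using the first pattern in a fixed enumeration that has the required trace. The resulting set depends only on $\mu$ and on the trace on the heavy points. ∎

**Lemma 5.4.** *$\mathrm W(c)$ implies $\mathrm V(c)$.*

*Proof.* Let $Y=\mathbb F_2^{j(c)}$. For a linear map $A:U\to Y^2$, give each point of $Y^2$ the mass of its fiber. A path in $\mathcal W_c(Y^2)$ for these masses pulls back to a path of $\mu$-adjacent sets in $\mathcal V_c(U)$.

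Let $M$ be the set of points of mass at least $\theta_c$, so that $|M|\le2c$. Let $B:U\to Y$ be the second map from Observation 1. It is injective on $M$. Fix a trace on $M$, and choose $w^*\in\mathcal W_c(Y)$ so that $f^*=B^{-1}(w^*)$ has this trace. We connect every $f=A^{-1}(w)\in\mathcal V_c(U)$ with the same trace to $f^*$.

Let $M'\subseteq Y^2$ consist of the points whose fibers under $A$ have mass at least $1/2$. Then $A(M)\subseteq M'$ and $|M'|\le2c$. Choose a linear map $D:Y^2\to Y$ that is injective on $M'$. Choose $w'\in\mathcal W_c(Y)$ so that $D^{-1}(w')$ agrees with $w$ on $M'$. By $\mathrm W(c)$, the set $f$ is connected to $f'=(DA)^{-1}(w')$, which has the same trace on $M$.

Now consider $A'=(DA,B):U\to Y^2$. By (a), both $f'$ and $f^*$ are preimages under $A'$ of members of $\mathcal W_c(Y^2)$. A fiber of $A'$ lies inside a fiber of $B$. If it has mass at least $\theta_c+1/\bar c$, it therefore contains a point of $M$, and so the two members agree there. A second application of $\mathrm W(c)$ connects $f'$ to $f^*$. ∎

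This completes the proof of Lemma 5.1.

### 5.3 The Reduction

In the $\rho$-fold game of a 3CNF formula, the verifier chooses a tuple $T$ of $\rho$ independent uniform clauses. It forms a tuple $X$ by choosing a uniform variable from each. One prover receives $T$ and returns a satisfying assignment for each clause. The other receives $X$ and returns a bit for each entry. They win if their answers agree.

We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [25]. There are a constant $\gamma<1$ and a polynomial-time reduction from SAT to formulas with three distinct variables per clause. It maps yes-instances to satisfiable formulas. It maps no-instances to formulas whose $\rho$-fold game has value at most $\gamma^\rho$ for every $\rho$.

**Parameters.** Suppose the formula has at most $2^h$ variables and at most $2^h$ clauses, with $h$ logarithmic in its size. Identify the variables with distinct points of $\{0,1\}^h$. Set $c=6h^2$, and choose $\rho=O(\log h)$ with $\gamma^\rho<1/(4c^2)$. Let $\Delta=3\rho h$, and let $q$ be the least power of two greater than $2c^2\Delta$.

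The space $U$ of ***labels*** consists of the univariate polynomials over $\mathbb F_q$ of degree at most $\Delta$. Its dimension over $\mathbb F_2$ is $O(h\log^2h)$. Put
$$\tau=\dim U+1,\qquad t=h^2\tau,\qquad\mathcal V=\mathcal V_{2c}.$$
For a tuple $\mathbf s\in\mathbb F_q^i$, let $\mathrm{ev}_{\mathbf s}:U\to\mathbb F_q^i$ be evaluation at its entries. This map is linear.

**Vertices.** Fix distinct $s_0,\dots,s_{3\rho}\in\mathbb F_q$. There is a gadget $G=(z,T)$ for each $z\in\mathbb F_q^h$ and each tuple $T$ of $\rho$ clauses. Its vertices are the pairs $(G,f)$ with $f\in\mathcal V(U)$.

Let $\Gamma_G:\mathbb F_q\to\mathbb F_q^h$ be the curve of degree at most $3\rho$ that sends $s_0$ to $z$ and sends $s_1,\dots,s_{3\rho}$ to the variables of $T$, in order. A label is ***valid*** for $G$ if its values at $s_1,\dots,s_{3\rho}$ are bits satisfying each clause of $T$.

**Edges.** Any two vertices $(G,f)$ and $(G,f')$ are joined by a *gadget edge*, whose ***event*** is $f\triangle f'$.

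There are also *links*. Suppose that $\Gamma_G(\mathbf s)=\Gamma_{G'}(\mathbf s')$ entrywise, for tuples of a common length $i$ with $0\le i\le\rho+1$. For every $f\in\mathcal V(\mathbb F_q^i)$, link
$$\big(G,\mathrm{ev}_{\mathbf s}^{-1}(f)\big)\quad\text{to}\quad\big(G',\mathrm{ev}_{\mathbf s'}^{-1}(f)\big),$$
omitting loops. These are vertices by Lemma 5.1(a). The case $i=0$ links all the vertices $(G,\emptyset)$, so the graph is connected.

**Criteria.** One criterion gives weight $t$ to every link. There is a further criterion for each gadget $G$ and each sequence of $t$ of its gadget edges in which every valid label lies in at most $\tau$ of the events. This criterion weights each edge by its multiplicity in the sequence.

**Lemma 5.5.** *In a yes-instance, some $2$-cut has cost at most $\tau$. In a no-instance, every $2$-cut has cost at least $t$.*

*Proof.* In a yes-instance, let $P$ be the multilinear extension of a satisfying assignment. The label $u_G=P\circ\Gamma_G$ is valid for $G$. Put
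$$S=\{(G,f):u_G\in f\}.$$
By shattering, $S$ is a nonempty proper set of vertices. It cuts no link, and it cuts a gadget edge exactly when $u_G$ lies in the event of that edge. Hence $\delta(S)$ costs at most $\tau$.

Conversely, suppose that some $2$-cut costs less than $t$. Color one remaining component red and all other vertices blue. No link is bichromatic. We derive a strategy for the game in three steps.

*Step 1: the coloring of each gadget depends on few labels.* For each $G$, we claim there is a mass function $\mu_G$ on the valid labels, of total mass at most $c$, that gives mass at least $1$ to the event of every bichromatic gadget edge of $G$.

If not, the minimax theorem gives a distribution on these edges under which each valid label lies in the event with probability less than $1/c$. Draw $t$ edges independently. The number of events containing a fixed valid label has mean less than $t/c=\tau/6$. By the Chernoff bound, it reaches $\tau$ with probability at most $2^{-\tau}$. There are only $2^{\tau-1}$ labels, so some sequence of $t$ bichromatic edges defines a criterion. This contradicts the bound on the cost.

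Thus $\mu_G$-adjacent sets have the same color. By Lemma 5.1(c), the color of $(G,f)$ depends only on the trace of $f$ on
$$M_G=\{u:\mu_G(u)\ge1/2\}.$$
This is a set of at most $2c$ valid labels.

*Step 2: many gadgets have both colors.* All vertices $(G,\emptyset)$ have one color, so some gadget $G_0$ has both colors. Distinct labels agree on at most $\Delta$ field elements, and $q>2c^2\Delta$. Hence $\mathrm{ev}_s$ is injective on $M_{G_0}$ for some $s\in\mathbb F_q$.

By shattering, there are $f_0,f_1\in\mathcal V(\mathbb F_q)$ whose preimages under $\mathrm{ev}_s$ have different colors in $G_0$. Let $z=\Gamma_{G_0}(s)$. The links show that their preimages under $\mathrm{ev}_{s_0}$ have different colors in $(z,T)$, for every $T$.

*Step 3: decoding.* For a pair of questions $(T,X)$, let $\mathbf s$ consist of $s_0$ followed by the $\rho$ positions of $X$ in $T$. Color each $g\in\mathcal V(\mathbb F_q^{\rho+1})$ by the color of $((z,T),\mathrm{ev}_{\mathbf s}^{-1}(g))$.

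Because $\Gamma_{(z,T)}(\mathbf s)=(z,X)$, the links show that this coloring depends on $X$ and not on $T$. It is not constant, as the preimages of $f_0$ and $f_1$ under the first projection show. It is determined by the trace on
$$M_{T,X}=\mathrm{ev}_{\mathbf s}(M_{(z,T)}).$$

For any $T,T'$ compatible with $X$, the sets $M_{T,X}$ and $M_{T',X}$ intersect. Otherwise, since $\mathcal V$ shatters any $4c$ points, some $g$ would agree with a red member on the first set and with a blue member on the second.

Fix one compatible tuple $T_X$ for each $X$. The first prover answers according to a uniform label in $M_{(z,T)}$. The second answers with the last $\rho$ coordinates of a uniform element of $M_{T_X,X}$. On every pair of questions they agree with probability at least $1/(4c^2)>\gamma^\rho$. This is impossible in a no-instance. ∎

*Proof (of Theorem 1.2).* There are at most $q^h2^{h\rho}=2^{O(h\log h)}$ gadgets. By Lemma 5.1(d), each has $2^{O(h^2+h\log^3h)}$ vertices. Hence the graph has $n_0=2^{O(h^2)}$ vertices.

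The number of criteria satisfies $\log K=O(t\log n_0)=O(h^5\log^2h)$. So $K$ is quasi-polynomial in $n_0\ge2^h$, and the construction takes time $2^{\mathrm{poly}(h)}$. The gap in Lemma 5.5 is
$$t/\tau=h^2=\Omega(\log n_0).$$
For large $h$, it also exceeds $(\log K)^{1/3}$.

For general $k$, pad the graph to $n=2n_0$ vertices. Leave $k(n)-2$ of the new vertices isolated, and attach the others to an old vertex by links. Both bounds of Lemma 5.5 then hold for $k$-cuts. For small enough $\varepsilon_0$, an $\varepsilon_0\log n$-approximation would decide SAT in quasi-polynomial time. ∎

### 5.4 The Dependence on k

The next lemma is the hidden-set argument of Svitkina and Fleischer [27], applied to a star.

**Lemma 5.6.** *Let $k\le n^{1/3}$, and let $\beta$ be an integer with $1\le\beta<k-1$. There is a distribution on monotone submodular costs for the $n$-vertex star such that any algorithm making $N$ evaluations of the Lovász extension achieves ratio below $(k-1)/\beta$ with probability at most $(Nn+1)\,n^{-(\beta+1)/3}$.*

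*Proof.* The $k$-cuts are the sets of at least $k-1$ edges. For a uniform set $R$ of $k-1$ edges, consider the matroid rank functions
$$g(F)=\min\{k-1,|F|\},\qquad g_R(F)=\min\big\{k-1,\ |F\setminus R|+\min\{\beta,|F\cap R|\}\big\}.$$
Every $k$-cut costs $k-1$ under $g$, whereas $g_R(R)=\beta$.

Fix $F$ and a subset $F'\subseteq F$ of size $g(F)$. If $g_R(F)\ne g(F)$, then $|F'\cap R|>\beta$. This has probability at most $(k^2/n)^{\beta+1}\le n^{-(\beta+1)/3}$.

One evaluation of a Lovász extension uses at most $n$ set values. Run the algorithm with answers from $g$, and take a union bound over the queried sets and the output. ∎

*Proof (of Corollary 1.3).* The upper bound is Theorem 1.1. Suppose a deterministic polynomial-time algorithm has ratio $o(k+\log n)$. If $k(n)\ge\log n$ for infinitely many $n$, its ratio is $o(k)$ along those $n$. This contradicts Lemma 5.6 for a large constant $\beta$. Otherwise its ratio is $o(\log n)$, which contradicts Theorem 1.2. ∎

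## 6 EXTENSION TO HEDGEGRAPHS

Let $E_1,\dots,E_L$ be the hedges of a hedgegraph, and let $\|\cdot\|$ be a monotone norm on $\mathbb R_{\ge0}^L$. A ***hedge-$k$-cut*** is a set of hedges whose deletion leaves at least $k$ components. On the edges of the underlying graph, define
$$\|x\|'=\Big\|\Big(\max_{e\in E_i}x(e)\Big)_{i=1}^L\Big\|.$$
This is a monotone norm, and one oracle call evaluates it.

The hedges touched by a $k$-cut form a hedge-$k$-cut of the same cost. Conversely, the edges of a hedge-$k$-cut form a $k$-cut of the same cost. So Theorem 1.1 applies. The lower bounds apply as well, because a graph is a hedgegraph with one edge in each hedge.

**Theorem 6.1.** *For hedgegraphs of arbitrary span and any monotone norm on the hedges, given by an evaluation oracle, minimum hedge-$k$-cut has a deterministic polynomial-time $15(k+\ln n)$-approximation. Under the hypotheses of Corollary 1.3, no deterministic polynomial-time algorithm has ratio $o(k+\log n)$.*
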